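\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Yhat}{\widehat{Y}}
\newcommand{\Ytilde}{\widetilde{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\rodds}{\rho_{\mathrm{odds}}}
\newcommand{\ropp}{\rho_{\mathrm{opp}}}

\title{Equality of Opportunity When Predictions Are Updated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictions about a person are revised as new features arrive, and the old ones stay on file. Every version of a predictor may satisfy equalized odds while the resulting record does not. We ask how much accuracy it costs to make the whole record satisfy equalized odds, compared in every round with the best equalized odds predictor for that round alone.

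With $m$ groups and $T$ rounds, the worst-case ratio of losses is exactly $\min\{m,2^{T-1}\}$. If the benchmark loss stays above $2^{-L}$, the worst-case ratio is $\Theta(\min\{m,\,2^T,\,2^{\sqrt{2L}}/\sqrt L\})$. Thus a benchmark loss of $\eps$ can be tracked with loss $\eps^{1-o(1)}$, however many groups and rounds there are. For equal opportunity the exponent $\sqrt{2L}$ drops to $\sqrt{L/\kappa}$, with an explicit $\kappa\approx0.69$, and this is again sharp. All the upper bounds are achieved by post-processing.

Profit is more fragile than loss. Already with two groups, the fraction of the optimal equalized odds profit that can be guaranteed in every round is exactly $1/T$.
\end{abstract}

\section{Introduction}

Credit scores and risk assessments are recomputed many times for the same person. Each new assessment uses more data than the last, and later decisions often consult several of them. A lender may ask whether an applicant passed the last three reviews, or how long it took them to pass for the first time.

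Hardt, Price and Srebro~\cite{HPS16} introduced \emph{equalized odds}, which asks that a prediction be independent of a protected attribute~$A$ given the true outcome~$Y$. They point out two attractions of the criterion. Anything computed from an equalized odds score alone satisfies equalized odds too, so the score can safely be passed on. And the criterion rewards a decision maker who collects better features. There is a tension between the two. Better features lead to a second prediction about the same people, and from then on users downstream hold two predictions.

The obvious remedy is to post-process each version separately. This is not enough. Suppose that two versions each reject $10\%$ of the qualified applicants in both groups. In one group they reject the same people, and in the other they err independently. Then a qualified applicant is rejected twice with probability $10\%$ in the first group and $1\%$ in the second. Another remedy is never to revise a prediction. This keeps the record fair, but wastes all the later data.

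We study what lies between these remedies. We require each person's entire record of predictions to be independent of $A$ given $Y$, and ask that every prediction be nearly as good as the best equalized odds predictor available when it is made. For a single prediction, performance is governed by the hardest group~\cite{HPS16}. We find that under updating the errors of different groups can add up, but only as fast as the predictor improves, and we determine that rate.

\subsection{Summary of our contributions}

\begin{itemize}
\item We give a closed-form step that appends a new prediction to a fair record and keeps the record fair. With $m$ groups and $T$ rounds it inflates the loss by at most $\min\{m,2^{T-1}\}$. No policy has a better guarantee.
\item We show that updating rarely, at randomly shifted times, removes the dependence on $m$ and $T$. A matching lower bound determines the price of updating up to an absolute constant, jointly in the number of groups, the number of rounds and the accuracy.
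\item We find the sharp exponent for equal opportunity, which is strictly smaller. The policy that attains it reviews rejected applicants sooner than accepted ones.
\item We determine the exact price for a lender's profit, and for real-valued scores that must serve all loss functions at once. We also show that updating is free for Gaussian features whose covariance does not depend on the outcome.
\end{itemize}

As in~\cite{HPS16}, the relevant distributions are assumed known. Our policies use only the joint statistics of the predictions made so far, together with a target accuracy or horizon. Our lower bounds apply even to policies that know the distribution of all future features. Logarithms are to base~$2$.

\section{Equalized odds for records}

An \emph{instance} consists of a joint distribution of $(Y,A,X_1,\dots,X_T)$ and two costs $c_0,c_1>0$. The outcome $Y$ is binary, $A$ takes $m$ values, and every pair $(a,y)$ has positive probability. The features $X_t$ arrive in round~$t$. A binary predictor $\Yhat$ has
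\[
\loss(\Yhat)=c_0\Pr\{\Yhat=1\mid Y=0\}+c_1\Pr\{\Yhat=0\mid Y=1\}.
\]
This covers every loss function that vanishes on correct predictions and is positive on errors. We scale so that $\min\{c_0,c_1\}=1$. The best constant predictor then has loss~$1$.

A \emph{policy} publishes binary decisions $\Ytilde_t=f_t(X_{\le t},A,U)$, where $U$ is independent randomness. The \emph{record} after round $t$ is $H_t=(\Ytilde_1,\dots,\Ytilde_t)$.

\begin{definition}[Fair policies]
A random variable satisfies \emph{equalized odds} if it is independent of $A$ given $Y$, and \emph{equal opportunity} if it is independent of $A$ given $Y=1$. A policy satisfies one of these criteria if its record $H_T$ does.
\end{definition}

A record satisfies a criterion if and only if every binary function of the record does. So the definition asks for exactly what is needed to pass the predictions on safely.

\subsection{The price of updating}

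Fix one of the two criteria. Let $\Yhat_t$ have the least loss among randomized functions of $(X_{\le t},A)$ that satisfy it, and put $\eps_t=\loss(\Yhat_t)$. This is the optimal predictor of~\cite{HPS16} for round $t$ in isolation. Note that $1\ge\eps_1\ge\dots\ge\eps_T$.

\begin{definition}[Price of updating]
A policy has \emph{ratio} $\rho$ if $\loss(\Ytilde_t)\le\rho\,\eps_t$ for all $t$. The \emph{price} of an instance is the infimum of the ratios of policies satisfying the criterion. We write $\rodds(m,T,\eps)$ and $\ropp(m,T,\eps)$ for the supremum of the price, under the respective criterion, over instances with at most $m$ groups, at most $T$ rounds, and $\eps_T\ge\eps$.
\end{definition}

For $z\in(0,1]$ let $r(z)$ be the positive solution of $2^{-r}+2^{-rz}=1$, and define
\[
\kappa=\int_0^1\frac{dz}{r(z)}.
\]
The function $r$ is continuous and decreasing. Since $2^{-r}\le\frac12\le2^{-rz}$, we have
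\begin{equation}\label{eq:r}
1\le r(z)\le 1/z,
\end{equation}
with strict inequalities for $z<1$. Hence $\frac12<\kappa<1$. Numerically, $\kappa\approx0.69$.

\begin{theorem}[Price of updating]\label{thm:main}
Let $0<\eps\le\frac12$ and $L=\log(1/\eps)$.
\begin{enumerate}
\item For all $m$ and $T$,
\[
\sup_{\eps>0}\rodds(m,T,\eps)=\sup_{\eps>0}\ropp(m,T,\eps)=\min\{m,2^{T-1}\}.
\]
\item With absolute implied constants,
\[
\rodds(m,T,\eps)=\Theta\Bigl(\min\Bigl\{m,\ 2^{T},\ 2^{\sqrt{2L}}/\sqrt L\Bigr\}\Bigr).
\]
\item As $L\to\infty$,
\[
\sup_{m,T}\ropp(m,T,\eps)=2^{\sqrt{L/\kappa}\,\pm\,O(\log L)}.
\]
\end{enumerate}
\end{theorem}

Sections~\ref{sec:upper} and~\ref{sec:lower} prove the first two parts, and Section~\ref{sec:opp} proves the third.

\section{Comparison with related work}

It is known that fair classifiers need not combine into a fair system. See Dwork and Ilvento~\cite{DI19}, whose work includes group criteria, and Bower et al.~\cite{Bower17}. The latter also observe that equal opportunity passes through a filtering pipeline if each stage satisfies it conditionally on the earlier stage. Our update step combines this conditioning idea with the post-processing of~\cite{HPS16}.

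The closest work on the cost of such constraints is that of Blum, Stangl and Vakilian~\cite{BSV22}. They optimize screening pipelines, and give an example in which equalized odds at every stage forces one to discard all the tests. In their model the tests are conditionally independent, rejection is final, each stage sees only the current test, and only the final pool is evaluated. We allow arbitrary data, memory and reversals, and evaluate every round against its own fair optimum. We know of no earlier upper or lower bound for this problem.

Blum et al.~\cite{BGLS18} combine non-discriminating experts online, with a new person in each round. Recent work on model updates~\cite{AB26,CZ26} concerns auditing the disparity of an updated model, or comparing it with that of its predecessor. Signals that are independent of a protected variable are also studied as a form of privacy. Strack and Yang~\cite{SY24} characterize such signals for a single release, and Erdogdu and Fawaz~\cite{EF15} consider privacy--utility trade-offs for a series of releases.

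We borrow several tools. The sum of maxima in Corollary~\ref{cor:update} is the quantity behind maximal leakage~\cite{IWK20}. Randomly shifting a sequence of thresholds is a standard device in online algorithms (see, e.g.,~\cite{CKNY08}), although our thresholds are not geometric. The number $r(z)$ is Shannon's capacity of a noiseless channel whose two symbols last $1$ and $z$ time units~\cite{Sha48}, and we count records with a version of Kraft's inequality.

\section{Achieving equalized odds across updates}\label{sec:upper}

We first show how to make one update, and then decide when updates are worth making.

\subsection{Deriving one update}

A record divides the population into cells. Within each cell, we raise the error rates of every group to those of the worst group.

\begin{lemma}\label{lem:update}
Let $H$ take finitely many values, let $\Yhat$ be any binary predictor, and put
\[
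w_y(h)=\max_a\Pr\{H=h,\ \Yhat\ne y\mid A=a,Y=y\}.
\]
\begin{enumerate}
\item If $H$ satisfies equalized odds, there is a randomized function $\Ytilde$ of $(\Yhat,H,A)$ such that $(H,\Ytilde)$ satisfies equalized odds and, for all $h$ and $y$,
\begin{equation}\label{eq:cell}
\Pr\{H=h,\ \Ytilde\ne y\mid Y=y\}\le w_y(h).
\end{equation}
\item If $H$ satisfies equal opportunity, there is a randomized function $\Ytilde\le\Yhat$ of $(\Yhat,H,A)$ such that $(H,\Ytilde)$ satisfies equal opportunity and \eqref{eq:cell} holds for $y=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, note that $p_y(h)=\Pr\{H=h\mid A=a,Y=y\}$ does not depend on $a$. It therefore suffices to equalize the error rates conditional on each cell $H=h$. If $p_y(h)=0$ for some $y$, output $1-y$. Otherwise let $\alpha_a$ and $\beta_a$ be the false positive and false negative rates of $\Yhat$ given $H=h$ and $A=a$. Their maxima over $a$ are $\alpha=w_0(h)/p_0(h)$ and $\beta=w_1(h)/p_1(h)$.

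If $\alpha+\beta\ge1$, output $1$ with probability $\alpha$. The error rates are then $\alpha$ and $1-\alpha\le\beta$. If $\alpha+\beta<1$, put
\[
\theta_a=\frac{1-\alpha-\beta}{1-\alpha_a-\beta_a}\in(0,1].
\]
In group $a$, copy $\Yhat$ with probability $\theta_a$, output $1$ with probability $\alpha-\theta_a\alpha_a$, and output $0$ with probability $\beta-\theta_a\beta_a$. These numbers are nonnegative and sum to one. The resulting error rates are $\alpha$ and $\beta$ in every group.

For the second claim, output $0$ if $p_1(h)=0$ or $\beta=1$. Otherwise copy $\Yhat$ with probability $(1-\beta)/(1-\beta_a)$, and output $0$ with the remaining probability. The false negative rate becomes $\beta$ in every group.
\end{proof}

The construction treats cells separately. We may use it in some cells and repeat the previous decision in the others, and the record remains fair.

\begin{corollary}\label{cor:update}
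Suppose that $H$ takes $n$ values and that $H$ and $\Yhat$ each satisfy the same criterion. Then the predictor of Lemma~\ref{lem:update} has $\loss(\Ytilde)\le\min\{m,n\}\loss(\Yhat)$. In particular, under either criterion, every instance has price at most $\min\{m,2^{T-1}\}$.
\end{corollary}

\begin{proof}
Fix a label $y$ constrained by the criterion. Consider the $m\times n$ matrix with entries $\Pr\{H=h,\Yhat\ne y\mid A=a,Y=y\}$. All its rows have the same sum $e=\Pr\{\Yhat\ne y\mid Y=y\}$. The sum $\sum_hw_y(h)$ of its column maxima is therefore at most $me$, and at most $ne$. Under equal opportunity, false positives do not increase because $\Ytilde\le\Yhat$. For the last claim, apply the lemma in every round with $H=H_{t-1}$ and $\Yhat=\Yhat_t$.
\end{proof}

\subsection{Choosing when to update}

Each update doubles the number of cells, and so may double the loss of all later updates. We should update only once the benchmark has improved substantially. Early on, when there are few cells, we can afford to wait longest. The right spacing is given by the increasing function
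\[
\Phi(s)=2^{s^2/2}(s+1)^{s+1},\qquad s\ge0.
\]

\begin{proposition}\label{prop:lazy}
Let $K$ be the least nonnegative integer with $\Phi(K)\ge1/\eps$. Then $\rodds(m,T,\eps)\le12\cdot2^K$ for all $m$ and $T$.
\end{proposition}

\begin{proof}
Draw $\xi$ uniformly from $[0,1)$, independently of everything else, and place thresholds at $\eps\Phi(n+\xi)$ for $n=0,\dots,K-1$. Start from the best constant decision. In each round in which $\eps_t$ is at or below some threshold for the first time, apply Lemma~\ref{lem:update} to $H_{t-1}$ and $\Yhat_t$, with all probabilities conditioned on $\xi$. In the other rounds, repeat the previous decision. The record satisfies equalized odds for each value of $\xi$, and hence also unconditionally.

Fix $t$ and write $\eps_t=\eps\Phi(s)$, where $0\le s\le K$. Let $n$ be the least integer with $n+\xi\ge s$. Then $n\ge0$ and $n>s-1$, and $V=n+\xi-s$ is uniform on $[0,1)$. We claim that, given $\xi$,
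\begin{equation}\label{eq:lazy}
\loss(\Ytilde_t)\le2^{K-s}\,\eps\Phi(s+V).
\end{equation}
If $n\ge K$, there has been no update, and the loss is $1\le\eps\Phi(K)\le\eps\Phi(s+V)$. Otherwise there have been at most $K-n$ updates, in rounds determined by $\xi$. The last one used a predictor of loss at most $\eps\Phi(n+\xi)$, and a record with at most $2^{K-n-1}\le2^{K-s}$ values. Corollary~\ref{cor:update} gives~\eqref{eq:lazy}.

It remains to average over $V$. Put $b=2^s(s+2)$. For $0\le v\le1$,
\[
\frac{\Phi(s+v)}{\Phi(s)}=2^{sv+v^2/2}\Bigl(1+\frac v{s+1}\Bigr)^{s+1}(s+1+v)^v\le \mathrm{e}\sqrt2\;b^v .
\]
Since $\ln b\ge(s+1)\ln2$, we have $\int_0^1b^v\,dv\le b/\ln b\le2^{s+1}/\ln2$. Therefore
\[
\frac{\loss(\Ytilde_t)}{\eps_t}\le\frac{2\sqrt2\,\mathrm{e}}{\ln2}\,2^K\le12\cdot2^K.\qedhere
\]
\end{proof}

To evaluate the bound, let $x=\sqrt{2L}$. For fixed $c$, expanding gives
\[
\log\Phi(x-\log x+c)=L+cx+O(\log^2x)\qquad(x\to\infty).
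\]
Thus $K=x-\log x+O(1)$, that is,
\begin{equation}\label{eq:K}
2^K=\Theta\bigl(2^{\sqrt{2L}}/\sqrt L\bigr).
\end{equation}

\paragraph{Unknown final accuracy.}
If $\eps$ is not known in advance, use the thresholds $2^{-j^2/2}$ for $j\ge1$. When exactly $j\ge1$ of them have been reached, the loss is at most $2^{j-1-j^2/2}$, while $\eps_t>2^{-(j+1)^2/2}$. Before the first is reached, the loss is $1$ and $\eps_t>2^{-1/2}$. In both cases
\[
\loss(\Ytilde_t)\le\eps_t\cdot4^{\sqrt{2\log(1/\eps_t)}}.
\]
So one policy has loss $\eps_t^{1-o(1)}$ in every round, for any number of groups and rounds.

\section{Optimality}\label{sec:lower}

We now show that these policies cannot be substantially improved. The idea is to give each group a few hard cases, about whom the evidence swings back and forth in a pattern specific to that group. An accurate policy must follow the swings, so the hard cases of different groups acquire different records. Fairness then forces every group to reproduce the errors of every other.

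In all the instances of this section and the next, $Y$ and $A$ are uniform and independent, and $c_0=c_1=1$. Each feature $X_t$ equals either $Y$ or the symbol ``?''. Once $Y$ has been revealed, it stays revealed. Such an instance is specified by the numbers
\[
u^a_t(y)=\Pr\{X_t=\text{?}\mid A=a,Y=y\},
\]
which may be any numbers in $[0,1]$ that are nonincreasing in $t$. Given a policy, let $\nu_a$ be the distribution of the record that it produces in group $a$ on the input $(\text{?},\dots,\text{?})$.

\begin{lemma}\label{lem:basic}
If $B$ is a set of records determined by the first $t$ decisions, then
\begin{equation}\label{eq:basic}
\Pr\{H_T\in B\mid A=a,Y=y\}\ge u_t^a(y)\,\nu_a(B).
\end{equation}
If $\min_yu^a_t(y)=e_t$ in every group, then $e_t\le\eps_t\le2e_t$ under either criterion. If moreover the minimum is attained at $y=1$ in every group, then $\eps_t=e_t$.
\end{lemma}

\begin{proof}
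Given $A=a$ and $X_t=\text{?}$, the first $t$ decisions are distributed as under $\nu_a$, whatever the value of $Y$. This gives~\eqref{eq:basic}. It also shows that the two error rates of any predictor sum to at least $e_t$ in each group.

For the upper bound, predict $Y$ when it is revealed, and otherwise predict the label with the larger $u^a_t(y)$. All error rates are at most $e_t$. Lemma~\ref{lem:update} with a constant $H$ turns this into an equalized odds predictor of loss at most $2e_t$. In the last case, predicting $0$ on ``?'' already satisfies equalized odds and has loss $e_t$.
\end{proof}

Fairness enters the proofs in only one way. It lets us drop the conditioning on $A$ in~\eqref{eq:basic}, for both labels under equalized odds and for $y=1$ under equal opportunity.

\subsection{Groups and rounds}

Let the groups be $m\le2^{T-1}$ distinct strings $a\in\{0,1\}^T$ with $a_T=0$. Choose $1=e_0\ge e_1\ge\dots\ge e_T>0$ and set
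\begin{equation}\label{eq:instance}
u^a_t(a_t)=e_{t-1},\qquad u^a_t(1-a_t)=e_t.
\end{equation}
These numbers are nonincreasing in $t$, and $a_t$ is the best guess for an unresolved member of group $a$ in round $t$. By Lemma~\ref{lem:basic}, $\eps_t\le2e_t$ and $\eps_T=e_T$.

Draw $a$ uniformly and then a record from $\nu_a$. Let $q_t$ be the probability that the record first differs from $a$ in round $t$, and $q_\infty$ the probability that it equals $a$. Then $q_\infty+\sum_tq_t=1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Corollary~\ref{cor:update} gives the upper bound. For the lower bound we may assume that $m\le2^{T-1}$. Take $e_t=\gamma^t$, and consider a policy of ratio $\rho$ under either criterion.

Apply \eqref{eq:basic} with $y=a_t$ and average over the groups. This gives $e_{t-1}q_t\le\loss(\Ytilde_t)\le2\rho e_t$, so $q_t\le2\rho\gamma$. The $m$ records $a$ are distinct and end in $0$. Since the policy satisfies equal opportunity,
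\[
\rho e_T\ge\loss(\Ytilde_T)\ge\sum_a\Pr\{H_T=a\mid Y=1\}\ge\sum_ae_T\,\nu_a(\{a\})=e_T\,m\,q_\infty .
\]
Hence $1\le\rho\,(1/m+2T\gamma)$. Let $\gamma\to0$.
\end{proof}

\subsection{Accuracy}

Under equalized odds, the errors of intermediate rounds are also copied from group to group. Weaker swings of evidence then suffice.

\begin{proposition}\label{prop:lower}
For every $k\ge1$ there is an instance with $2^k$ groups, $k+1$ rounds and $1/\eps_T=k^k2^{k(k+1)/2}$ whose price under equalized odds is at least $2^{k-1}$.
\end{proposition}

\begin{proof}
Use \eqref{eq:instance} with $T=k+1$ and all $2^k$ strings. Set $e_t/e_{t-1}=2^{t-1-k}/k$ for $1\le t\le k$, and $e_T=e_k$. Then $\eps_T=e_k$ has the stated value. Consider an equalized odds policy of ratio~$\rho$.

Fix $t\le k$ and $h\in\{0,1\}^t$. There are $2^{k-t}$ groups $a$ that begin with $(h_1,\dots,h_{t-1},1-h_t)$. For each of them, \eqref{eq:basic} gives
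\[
\Pr\{H_t=h\mid Y=1-h_t\}\ge e_{t-1}\,\nu_a(H_t=h).
\]
Average over these groups and sum over $h$. The left side becomes $\loss(\Ytilde_t)$, and the right side becomes $2^te_{t-1}q_t$. Since $\loss(\Ytilde_t)\le2\rho e_t$, we get $q_t\le\rho2^{-k}/k$.

In the last round $u^a_T(0)=u^a_T(1)=e_k$. So for every $a$,
\[
\sum_y\Pr\{H_k=a_{\le k},\ \Ytilde_T\ne y\mid Y=y\}\ge e_k\,\nu_a(H_k=a_{\le k}).
\]
Summing over $a$ gives $\rho e_k\ge\loss(\Ytilde_T)\ge2^ke_k(q_T+q_\infty)$. Adding up the bounds on all the $q$'s yields $1\le2\rho2^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Let $K$ be as in Proposition~\ref{prop:lazy}, and put $k=\min\{\lfloor\log m\rfloor,T-1,K-2\}$. If $k\ge1$, then
\[
k^k2^{k(k+1)/2}\le\Phi(k+1)\le\Phi(K-1)<1/\eps,
\]
so Proposition~\ref{prop:lower} gives $\rodds(m,T,\eps)\ge2^{k-1}$. For $k\le0$ this inequality holds because every price is at least~$1$. Together with Section~\ref{sec:upper}, we obtain
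\[
\tfrac18\min\{m,2^{T-1},2^K\}\le\rodds(m,T,\eps)\le\min\{m,2^{T-1},12\cdot2^K\}.
\]
Now apply~\eqref{eq:K}.
\end{proof}

\paragraph{Approximate fairness.}
The lower bounds do not hinge on exact equality. Suppose that the probability of each record, given $Y=y$, may differ between groups by a factor of at most $c$. Dropping the conditioning on $A$ in \eqref{eq:basic} then loses a factor of at most $c$, and the arguments go through with $c\rho$ in place of~$\rho$.

\section{Equal opportunity}\label{sec:opp}

Under equal opportunity, splitting the population into cells inflates false negatives but not false positives. A rejection therefore goes stale sooner than an acceptance. We will revisit an acceptance once the benchmark has improved by a factor $2^K$, and a rejection once it has improved by about $2^{Kz}$. Here $z$ falls from $1$ to $0$ as the cells multiply.

Fix an integer $K\ge2$. For $0\le x<\kappa K^2$, define $z(x)\in(0,1]$ and $\varphi(x)$ by
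\[
x=K^2\int_{z(x)}^1\frac{d\zeta}{r(\zeta)},\qquad\varphi(x)=K-Kz(x).
\]
Put $\varphi(x)=0$ for $x<0$. For $x\ge0$ the right derivative $\varphi'(x)=r(z(x))/K$ is positive and increasing, so $\varphi$ is convex. By the definition of $r$,
\begin{equation}\label{eq:kraft}
2^{-K\varphi'(x)}+2^{-Kz(x)\varphi'(x)}=1 .
\end{equation}
Informally, there will be $2^{\varphi(x)}$ cells to review when the benchmark loss is $2^{-x}$. The upper bound uses \eqref{eq:kraft} going forward in time, and the lower bound uses it going backward.

\subsection{Reviewing rejections sooner}

\begin{proposition}\label{prop:opp-upper}
If $\kappa K^2>L$, then $\ropp(m,T,\eps)\le4K\,2^K$ for all $m$ and $T$.
\end{proposition}

\begin{proof}
The policy runs in steps $x=0,1,\dots$. Step $x$ takes place in the first round $t$ with $\eps_t\le2^{-x}$, if there is one. Thus step $0$ takes place in round~$1$, a round may contain several steps, and always $x\le L$. In each round we publish the decision that stands after the latest step.

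Everyone is due for review at step $0$. A person accepted in a review at step $x$ is next due at step $x+K$. A person rejected in it is next due at step $x+\lceil Kz(x)\rceil$. At step $x$, let $H$ be the list of standing decisions after all earlier steps. This list determines who is due. In the cells that are due, apply part~2 of Lemma~\ref{lem:update} with the current $\Yhat_t$. In the other cells, leave the decision unchanged. The list satisfies equal opportunity after every step, and so does the published record, which is a function of it.

We claim that at most $2^{\varphi(x)}$ cells are due at step $x$. Sequences of review outcomes form a binary tree, and each node has a next due step $x$. Give the node weight $2^{-\varphi(x)}$, or weight $0$ if $x\ge\kappa K^2$. The root has weight $1$. By convexity and \eqref{eq:kraft}, the weights of the two children of a node sum to at most its own weight. Among the nodes due at $x$, none is an ancestor of another. Their total weight is therefore at most $1$, which proves the claim.

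After step $x$, each person was last reviewed at a step $x'$ with $x-K<x'\le x$. Fix such an $x'$. The predictor used at that step had loss at most $2^{-x'}$. The review added no acceptances to that predictor, so its false positives contribute at most $2^{-x'}\le2^{K-x}$ to the loss. Its false negatives contribute at most $2^{-x'}$ per cell, by~\eqref{eq:cell}. They are still unreviewed only if $x-x'\le Kz(x')$, and in that case they contribute at most
\[
2^{\varphi(x')-x'}\le2^{\varphi(x')+Kz(x')-x}=2^{K-x}.
\]
Summing over $x'$, the loss after step $x$ is at most $2K\,2^{K-x}$. If $x$ is the latest step as of round $t$, then $\eps_t>2^{-x-1}$. The ratio is thus at most $4K\,2^K$.
\end{proof}

\subsection{A matching lower bound}

\begin{proposition}\label{prop:opp-lower}
If $\kappa K^2+2K\le L$, there is an instance with $\eps_T\ge\eps$ whose price under equal opportunity is at least $2^K/(18(K^2+K))$.
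\end{proposition}

\begin{proof}
Let $n$ be the largest integer with $z(n)\ge1/K$, and put $d(x)=\lfloor Kz(x)\rfloor\ge1$ for $1\le x\le n$. At the point where $z=1/K$ we have $\varphi=K-1$. Up to that point $\varphi'\le1$, by~\eqref{eq:r}. Hence $\varphi(n)\ge K-2$.

\emph{Routes.} For an integer $x\le n$, define a \emph{route to $x$} recursively. If $x\le0$, the only route is empty. Otherwise a route is one of the following:
\begin{itemize}
\item a route to $x-K$, followed by the block $(x-K,x]$ with label $0$;
\item a route to $x-d(x)$, followed by the block $(x-d(x),x]$ with label $1$.
\end{itemize}
A record \emph{follows} a route if its decision at the right end of each block equals the label of that block. Each record follows exactly one route to $x$, as one sees by reading it backward from round~$x$.

Let $M(x)$ be the number of routes to $x$. Then $M(x)\ge2^{\varphi(x)}$. This is clear for $x\le0$. For $x\ge1$, induction, convexity and \eqref{eq:kraft} give
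\[
M(x)=M(x-K)+M(x-d(x))\ge2^{\varphi(x)}\bigl(2^{-K\varphi'(x)}+2^{-d(x)\varphi'(x)}\bigr)\ge2^{\varphi(x)}.
\]
By \eqref{eq:r} we have $d(x)\varphi'(x)\le1$, so $\varphi(x-d(x))\ge\varphi(x)-1$. Also $d(x)\ge K-\varphi(x)-1$. It follows that
\begin{equation}\label{eq:routes}
M(n)\ge2^{K-2},\qquad2^{d(x)}M(x-d(x))\ge2^{K-2}\quad(1\le x\le n).
\end{equation}

\emph{The instance.} Let $T=n+K$. There is one group for each route to $n$, and we extend each route by a final block $(n,T]$ with label $0$. Put $e_x=2^{-K-x}$. If round $t$ lies in a block $(x',x]$ of group $a$ with label $b$, set
\[
u^a_t(b)=e_{x'},\qquad u^a_t(1-b)=e_t.
\]
These numbers are nonincreasing in $t$, and they are less than $1$ because $x'>-K$. Lemma~\ref{lem:basic} gives $e_t\le\eps_t\le2e_t$. In particular, $\eps_T\ge2^{-n-2K}\ge\eps$.

\emph{The bound.} Consider an equal opportunity policy of ratio $\rho$. Draw $a$ uniformly and then a record from $\nu_a$. Say that a block of $a$ is \emph{missed} if the decision at its right end differs from its label. Let $q^b_x$ be the probability that the first missed block ends at $x$ and has label $b$. Let $q_\infty$ be the probability that no block is missed.

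Blocks with label $0$ have length $K$. Averaging \eqref{eq:basic} over the groups gives $e_{x-K}\,q^0_x\le\loss(\Ytilde_x)\le2\rho e_x$. Thus $q^0_x\le2\rho2^{-K}$.

Next, take the groups that have a block with label $1$ ending at $x$, and sort them into classes according to their blocks after $x$. Each class contains one group for each route to $x-d(x)$. Let $B_a$ be the set of records whose first missed block of $a$ ends at $x$. Within a class the sets $B_a$ are disjoint, since their records follow different routes to $x-d(x)$. All these records reject in round $x$. Summing over one class, equal opportunity and \eqref{eq:basic} give
\[
2\rho e_x\ge\sum_a\Pr\{H_T\in B_a\mid Y=1\}\ge2^{d(x)}e_x\sum_a\nu_a(B_a).
\]
By \eqref{eq:routes}, the average of $\nu_a(B_a)$ over each class is at most $8\rho2^{-K}$. Hence $q^1_x\le8\rho2^{-K}$.

Finally, the sets of records that miss no block of $a$ are disjoint for different $a$, and all these records reject in round $T$. The same argument gives $2\rho e_T\ge e_TM(n)q_\infty$, so $q_\infty\le8\rho2^{-K}$. Altogether,
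\[
1=q_\infty+\sum_{x=1}^T(q_x^0+q_x^1)\le(10T+8)\,\rho\,2^{-K}\le18(K^2+K)\,\rho\,2^{-K}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
Apply Proposition~\ref{prop:opp-upper} with $K=\lfloor\sqrt{L/\kappa}\rfloor+1$. Apply Proposition~\ref{prop:opp-lower} with $K=\lfloor\sqrt{L/\kappa}\rfloor-2$. Its hypothesis holds because $\kappa>\frac12$ implies $\kappa K^2+2K\le\kappa(K+2)^2\le L$.
\end{proof}

\section{Profit and real-valued scores}

We return to equalized odds and consider two other ways of evaluating a sequence of predictions. Both come from the credit scoring setting of~\cite{HPS16}.

\subsection{Profit}

Let $\gain(\Yhat)=1-\loss(\Yhat)$ be the improvement over the best constant decision. Suppose that $c_1=1$ and $c_0=\lambda>1$, so that lending to everyone loses money. Then
\[
\gain(\Yhat)=\Pr\{\Yhat=1\mid Y=1\}-\lambda\Pr\{\Yhat=1\mid Y=0\}
\]
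is the lender's profit, up to scale. By this measure, nothing is better in the worst case than assessing each person only once.

\begin{theorem}[Profit]\label{thm:profit}
For every instance and every probability vector $(\theta_1,\dots,\theta_T)$, some equalized odds policy has $\gain(\Ytilde_t)=\theta_t\gain(\Yhat_t)$ for all $t$.

Conversely, fix $T$, $\lambda>1$ and $\eta>0$. There is an instance with two groups, costs $(c_0,c_1)=(\lambda,1)$ and all $\gain(\Yhat_t)>0$, in which every equalized odds policy with nonnegative gains satisfies
\[
\sum_{t=1}^T\frac{\gain(\Ytilde_t)}{\gain(\Yhat_t)}\le1+\eta .
\]
In particular, the largest fraction of the optimal gain that can be guaranteed in every round is $1/T$.
\end{theorem}

\begin{proof}
For the first claim, draw a round $\tau$ with distribution $\theta$, independently of everything else. Publish $\Yhat_\tau$ in that round and the best constant decision in all others.

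For the converse, let $\gamma>0$ be small, and put $s_t=(T+1-t)\gamma$ and $\delta_t=\gamma^{T+2-t}$. The features are binary. In both groups,
\[
\Pr\{X_t=1\mid A=a,Y=0\}=s_t,\qquad\Pr\{X_t=1\mid A=a,Y=1\}=\lambda s_t+\delta_t.
\]
For small $\gamma$, both sequences are decreasing and have sum less than $1$. We can therefore make the events $\{X_t=1\}$ nested in group $0$ and disjoint in group $1$.

Write $\pi_a(B)=\Pr\{B\mid A=a,Y=1\}-\lambda\Pr\{B\mid A=a,Y=0\}$. If $B$ is determined by the first $t$ decisions, then
\[
\pi_a(B)=\sum_{x\in\{0,1\}^t}\pi_a(X_{\le t}=x)\Pr\{B\mid A=a,X_{\le t}=x\}.
\]
Under equalized odds this number does not depend on $a$, and we call it $\pi(B)$. We bound the profit from first acceptances using group $0$, and the profit from repeat acceptances using group~$1$.

In group $0$, the all-ones input has weight $\delta_t$. Every other possible input has negative weight, namely $\delta_i-\delta_{i+1}$ or $1-\lambda-\delta_1$. So no equalized odds predictor gains more than $\delta_t$ in round $t$. The predictor $X_t$ attains this, and $\gain(\Yhat_t)=\delta_t$. Let $F_t$ be the event that the first acceptance occurs in round $t$. Let $\theta_t$ be its probability in group $0$ on the all-ones input. Then $\pi(F_t)\le\theta_t\delta_t$ and $\sum_t\theta_t\le1$.

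In group $1$, the input with a single $1$ in position $i$ has weight $\delta_i$, and the all-zeros input has weight at most $-(\lambda-1)$. Since the gains are nonnegative, the all-zeros input is accepted with probability at most $T\gamma^2/(\lambda-1)$ in each round. A member of group $1$ with $X_t=1$ had the all-zeros input until round $t$. Such a person was therefore accepted earlier with probability $O(\gamma^2)$, where the constant depends on $T$ and $\lambda$. Hence
\[
\pi\bigl(\{\Ytilde_t=1\}\setminus F_t\bigr)\le\sum_{i<t}\delta_i+O(\gamma^2)\,\delta_t=O(\gamma)\,\delta_t .
\]
Adding the two bounds gives $\gain(\Ytilde_t)/\delta_t\le\theta_t+O(\gamma)$. Sum over $t$ and take $\gamma$ small.
\end{proof}

\subsection{Scores}

A credit bureau publishes real-valued scores $R_t=f_t(X_{\le t},A,U)$ and does not know the costs of its clients. Say that the scores have \emph{ratio} $\rho$ if, for every round $t$ and all costs, some threshold on $R_t$ has loss at most $\rho\,\eps_t$. Here $\eps_t$ is computed for those costs.

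The \emph{ROC region} of an observation is the set of pairs of false and true positive rates of the randomized tests based on it. We use Blackwell's theorem for a binary label~\cite{Bla53}: if the ROC region of one finite observation contains that of another, then some randomized function of the first has the same distribution as the second under both labels.

\begin{theorem}[Scores]\label{thm:scores}
If the features take finitely many values, there are scores of ratio $m$ such that $(R_1,\dots,R_T)$ satisfies equalized odds. No smaller ratio can be guaranteed, even for $T=2$.
\end{theorem}

\begin{proof}
We construct finite-valued signals $S_t$ that satisfy equalized odds, where $S_0$ is constant and $S_t$ includes $S_{t-1}$. Condition on $S_{t-1}=h$. If this determines $Y$, append nothing. Otherwise let $D_a$ be the conditional ROC region of $X_{\le t}$ in group $a$. The intersection $D=\bigcap_aD_a$ is a convex polygon that contains $(0,0)$ and $(1,1)$ and is symmetric about $(\frac12,\frac12)$. Read each edge vector of its upper boundary as the pair of probabilities of one outcome under $Y=0$ and $Y=1$. This defines an observation with ROC region $D$. By Blackwell's theorem it can be generated in every group, and we append it to $S_{t-1}$.

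Now fix the costs, and apply Corollary~\ref{cor:update} to $H=S_{t-1}$ and $\Yhat_t$, the latter using fresh randomness. The resulting predictor has loss at most $m\eps_t$. Its rates in each cell lie in $D$, so a test based on $S_t$ has the same loss. The best test based on $S_t$ is a threshold on $R_t=\Pr\{Y=1\mid S_t\}$. These scores are functions of $S_T$, so they jointly satisfy equalized odds.

For the lower bound, let $A$ and $X_1$ take values in $\{1,\dots,m\}$. Fix $\gamma\le\frac12$ and $Z=\sum_{i=1}^m\gamma^{i-1}$. In every group, let $X_1=i$ have probability $\gamma^{i-1}/Z$ under $Y=0$ and $\gamma^{m-i}/Z$ under $Y=1$. Put $e=\gamma^{m-1}/Z$. Let $X_2=Y$, except that in group $a$ we set $X_2=\text{?}$ on a part of $\{X_1=a\}$ that has probability $e$ under each label. Suppose that $(R_1,R_2)$ satisfies equalized odds and has ratio $\rho$.

For $j<m$, the test $\mathbb I\{X_1>j\}$ satisfies equalized odds. Its false positive rate is at most $2\gamma^j/Z$, and its false negative rate is at most $2\gamma^{m-j}/Z$. Choose costs inversely proportional to its two error rates. Then some threshold test $W_j$ on $R_1$ has both error rates at most $2\rho$ times as large, in every group. It follows that, given any values of $A$ and $X_1$, we have $W_j\ne\mathbb I\{X_1>j\}$ with probability at most $4\rho\gamma$. So $J=1+\sum_jW_j$ equals $X_1$ with conditional probability at least $1-4m\rho\gamma$.

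Finally take $c_0=c_1=1$, for which $\eps_2\le e$. Let $W$ be any threshold test on $R_2$. The pair $(J,W)$ satisfies equalized odds, so we may compute in group $a$ and restrict to $X_2=\text{?}$. This gives
\[
\sum_y\Pr\{J=a,\ W\ne y\mid Y=y\}\ge e\,(1-4m\rho\gamma).
\]
Summing over $a$ shows that $\rho\ge m(1-4m\rho\gamma)$. Let $\gamma\to0$.
\end{proof}

\subsection{Gaussian features}

Some natural models carry no price at all, even when the groups have different correlation structures and the hardest group changes over time.

\begin{proposition}\label{prop:gauss}
Suppose that, given $A=a$ and $Y=y$, the vector $(X_1,\dots,X_T)$ is Gaussian with a nonsingular covariance matrix that does not depend on $y$. Then there are scores of ratio $1$ that jointly satisfy equalized odds.
\end{proposition}

\begin{proof}
Work in group $a$. By the Cholesky factorization, an invertible affine map that respects the order of arrival brings the features to the form $X_t=Y\mu_t+N_t$. Here the $N_t$ are independent standard Gaussian vectors. Put $v_a(t)=\sum_{i\le t}\|\mu_i\|^2$. The statistic $Z_t=\sum_{i\le t}\langle\mu_i,X_i\rangle$ is sufficient for $Y$ in round $t$.

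Given $Y$, the sequence $(Z_t)$ is distributed as $(W(v_a(t)))$, where $W$ is a Brownian motion with drift $Y$. Between two observed times, $W$ is a Brownian bridge whose law does not depend on the drift. By sampling these bridges, we can construct $W$ on $[0,v_a(t)]$ by round $t$ without knowing $Y$.

Publish $R_t=W(\min_{a'}v_{a'}(t))$. The joint law of these scores given $Y$ is the same in all groups. In a group attaining the minimum, $R_t=Z_t$. So a test based on $R_t$ can match the error rates of any equalized odds predictor for round $t$. The likelihood ratio is nondecreasing in $R_t$, so a threshold test is optimal.
\end{proof}

\section{Conclusions}

Equalized odds can be maintained for a whole record of predictions, and we have determined what this costs in the worst case. The results have several consequences for systems that are revised over time.

\paragraph{Audit the record.}
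Checking each version of a predictor does not control decisions that consult two versions. The joint requirement can still be checked from predictions, outcomes and group membership alone.

\paragraph{Update sparingly.}
An update creates cells in which all later errors must be equalized. Waiting for large improvements keeps the price below every power of $1/\eps$. Under equal opportunity, the best exponent is attained by giving rejected applicants the earlier second look.

\paragraph{Let records expire.}
Suppose that users see only the last $w$ decisions. Applying Lemma~\ref{lem:update} in each round with $H$ equal to the previous $w-1$ decisions keeps every such window fair. By Corollary~\ref{cor:update} the ratio is then at most $\min\{m,2^{w-1}\}$, however long the system runs.

\paragraph{Scope of the lower bounds.}
Our bounds concern the worst case, and the hard instances have very small errors or very small profits. Proposition~\ref{prop:gauss} shows that structured data can behave much better. We have also assumed a fixed outcome, features that do not react to decisions, and known distributions. Estimating the error rates within many small cells from a finite sample is a further cost, which we have not analyzed.

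\begin{thebibliography}{CKNY08}

\bibitem[AB26]{AB26}
A.~Ajarra and D.~Basu.
Auditing fairness under model updates: Fundamental complexity and property-preserving updates.
arXiv:2601.05909, 2026.

\bibitem[Bla53]{Bla53}
D.~Blackwell.
Equivalent comparisons of experiments.
\emph{Annals of Mathematical Statistics}, 24:265--272, 1953.

\bibitem[BGLS18]{BGLS18}
A.~Blum, S.~Gunasekar, T.~Lykouris, and N.~Srebro.
On preserving non-discrimination when combining expert advice.
In \emph{Proc.\ NeurIPS}, 2018. arXiv:1810.11829.

\bibitem[BSV22]{BSV22}
A.~Blum, K.~Stangl, and A.~Vakilian.
Multi stage screening: Enforcing fairness and maximizing efficiency in a pre-existing pipeline.
In \emph{Proc.\ FAccT}, 2022. arXiv:2203.07513.

\bibitem[BKN+17]{Bower17}
A.~Bower, S.~N. Kitchen, L.~Niss, M.~J. Strauss, A.~Vargo, and S.~Venkatasubramanian.
Fair pipelines.
arXiv:1707.00391, 2017.

\bibitem[CZ26]{CZ26}
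A.~Ceross and T.~Zhu.
Fairness auditing after model updating: Reliability of paired disparity comparisons.
arXiv:2609.09788, 2026.

\bibitem[CKNY08]{CKNY08}
M.~Chrobak, C.~Kenyon, J.~Noga, and N.~E. Young.
Incremental medians via online bidding.
\emph{Algorithmica}, 50:455--478, 2008.

\bibitem[DI19]{DI19}
C.~Dwork and C.~Ilvento.
Fairness under composition.
In \emph{Proc.\ ITCS}, 2019.

\bibitem[EF15]{EF15}
M.~A. Erdogdu and N.~Fawaz.
Privacy-utility trade-off under continual observation.
In \emph{Proc.\ IEEE ISIT}, 2015.

\bibitem[HPS16]{HPS16}
M.~Hardt, E.~Price, and N.~Srebro.
Equality of opportunity in supervised learning.
In \emph{Proc.\ NIPS}, 2016. arXiv:1610.02413.

\bibitem[IWK20]{IWK20}
I.~Issa, A.~B. Wagner, and S.~Kamath.
An operational approach to information leakage.
\emph{IEEE Transactions on Information Theory}, 66(3), 2020.

\bibitem[Sha48]{Sha48}
C.~E. Shannon.
A mathematical theory of communication.
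\emph{Bell System Technical Journal}, 27, 1948.

\bibitem[SY24]{SY24}
P.~Strack and K.~H. Yang.
Privacy-preserving signals.
\emph{Econometrica}, 92(6), 2024.

\end{thebibliography}

\end{document}
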